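# A SHORT PROOF OF THE ORACLE PROPERTY IN QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalization is a standard way to select variables in quantile regression, and Wu and Liu (2009) showed that the SCAD and adaptive-LASSO penalties both lead to oracle estimators. Proofs of such results usually approximate the objective function uniformly and then study its minimizer. In this work, we give a proof that needs no such approximation. We write down one subgradient inequality and use it twice. At fixed test points it gives asymptotic normality, with no preliminary consistency step. At one random test point it gives exact sparsity. The argument covers both penalties, and its only probabilistic tools are the inequalities of Markov and Chebyshev and the Lindeberg central limit theorem.

**Key words and phrases:** Adaptive-LASSO, cutting plane, oracle, quantile regression, SCAD, subgradient.

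## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how predictors affect each part of the distribution of a response. When many predictors are available, one wants to discard the irrelevant ones while estimating the effects of the rest. An estimator has the oracle property if it sets the null coefficients exactly to zero and estimates the others as well as if the true model were known. Fan and Li (2001) proved this property for the SCAD penalized likelihood, and Zou (2006) proved it for the adaptive-LASSO. Wang, Li and Jiang (2007) treated median regression, and Wu and Liu (2009) obtained the oracle property of both penalties at an arbitrary quantile level.

The difficulty is that the quantile loss is not smooth. Wu and Liu (2009) expand it to second order and make the expansion uniform by the convexity lemma of Pollard (1991). For the SCAD they then prove consistency, sparsity and normality in turn. For the adaptive-LASSO they also use the epi-convergence theory of Geyer (1994) and the known rate of the unpenalized estimator. Zou and Yuan (2008) and Wang, Van Keilegom and Maidman (2018) likewise pass to the limit in the objective function. The shortest route to normality that we know is that of Hjort and Pollard (1993), which combines the convexity lemma with a lemma on the nearness of minimizers. The passage to uniform convergence remains standard (Brunel, 2025; Arellano, Higgins and Weidner, 2026). Exact zeros require a further argument. For example, Hejný, Wallin and Bogdan (2025) obtain them for polyhedral penalties by empirical process methods.

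In this work, we bypass the expansion of the objective function. A subgradient at any test point confines the minimizer of a convex function to a half-space. We show that finitely many such half-spaces, at nonrandom test points, already locate the active coefficients to within $o_p(n^{-1/2})$. Nothing has to be known about the loss between the test points. The same inequality, evaluated once more, shows that the remaining coefficients vanish.

The ingredients have earlier sources. The half-spaces are the cutting planes of Kelley (1960), and testing optimality at points other than the solution is the device of Minty (1962). In one dimension our Lemma 2 is the classical argument for monotone estimating equations (Huber, 1964). Brown (1985) and Ritov (1987) exploited monotonicity in several dimensions. The reduction of the SCAD to a weighted $L_1$ penalty comes from Zou and Li (2008). Subgradient conditions at the oracle estimator were used to prove sparsity in high dimensions by Wang, Wu and Li (2012), Fan, Fan and Barut (2014) and Fan, Xue and Zou (2014). Our contribution is a derivation of the whole theorem from one inequality.

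Section 2 defines the estimators, Section 3 states the results, and Section 4 is a brief discussion. Complete proofs are in the Supplement that follows the references.

## 2. Penalized linear quantile regression

Fix $0<\tau<1$, and let $\rho_\tau(r)=r\{\tau-I(r<0)\}$ be the check function. For data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, write
$$
R(\beta)=\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta).
$$
Both estimators will be compared with minimizers of the convex function
$$
Q_w(\beta)=R(\beta)+\sqrt n\sum_{j=1}^d w_j|\beta_j|. \tag{2.1}
$$
The weights $w_j\in[0,\infty]$ may depend on $n$ and on the data. We set $\infty\cdot0=0$, so an infinite weight forces its coefficient to be zero. Minimizers exist when the design has full rank. They need not be unique, and our results hold for every measurable choice.

### 2.1 SCAD

For $a>2$ and $\lambda>0$, the SCAD penalty $p_\lambda$ is given by $p_\lambda(0)=0$ and
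$$
p_\lambda'(t)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\},\qquad t>0.
$$
We use only that it is continuous and nonnegative, equals $\lambda t$ on $[0,\lambda]$, and is constant on $[a\lambda,\infty)$. With $a$ fixed, the objective function is
$$
Q(\beta)=R(\beta)+n\sum_{j=1}^d p_{\lambda_n}(|\beta_j|).
$$

### 2.2 Adaptive-LASSO

Let $\tilde\beta$ minimize $R$, and fix $\gamma>0$. The estimator $\hat\beta^{(AL)}$ minimizes
$$
R(\beta)+n\lambda_n\sum_{j=1}^d|\tilde\beta_j|^{-\gamma}|\beta_j|.
$$
This is (2.1) with $w_j=\sqrt n\lambda_n|\tilde\beta_j|^{-\gamma}$.

## 3. Asymptotic properties

Suppose that $y_i=x_i^T\beta_0+\epsilon_i$, with $d$ fixed. The components of $\beta_0$ are nonzero on $A=\{1,\dots,s\}$ and zero on $B=\{s+1,\dots,d\}$. Subscripts $A$ and $B$ denote the corresponding subvectors and submatrices. We impose two conditions.

**(i)** The errors are independent with a common distribution function $F$. It satisfies $F(0)=\tau$ and has a derivative $f(0)>0$ at zero.

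**(ii)** The sequence $x_1,x_2,\dots$ is nonrandom, and $n^{-1}\sum_{i=1}^n x_ix_i^T$ converges to a positive definite matrix $\Sigma$.

These are the conditions of Wu and Liu (2009), except that we do not require a continuous density near zero. We abbreviate "with probability approaching one" to w.p.a.1. An estimator $\hat\beta$ has the *oracle property* if it satisfies both of the following.

**(a)** Sparsity: $\hat\beta_B=0$ w.p.a.1.

**(b)** Asymptotic normality: $\sqrt n(\hat\beta_A-\beta_{0,A})\xrightarrow{\mathcal L}N\big(0,\ \tau(1-\tau)\Sigma_{AA}^{-1}/f(0)^2\big)$.

Both oracle theorems follow from one statement about (2.1).

**Proposition 1 (Weighted $L_1$).** *Assume (i) and (ii). Suppose that $w_j\to0$ for $j\in A$ and $w_j\to\infty$ for $j\in B$, in probability. If $\hat\beta$ minimizes $Q_w$ w.p.a.1, then $\hat\beta$ has the oracle property.*

### 3.1 SCAD penalty

The three theorems below are those of Wu and Liu (2009), with the same numbers and the same conditions on $\lambda_n$.

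**Theorem 1 (Consistency).** *Assume (i) and (ii), and let $\lambda_n\to0$. Then there is an estimator $\hat\beta=\beta_0+O_p(n^{-1/2})$ that is a local minimizer of $Q$ w.p.a.1.*

A lower bound on $\lambda_n$ gives the main result.

**Theorem 2 (Oracle).** *Assume (i) and (ii), and let $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then every estimator $\hat\beta=\beta_0+O_p(n^{-1/2})$ that is a local minimizer of $Q$ w.p.a.1 has the oracle property.*

**Remark 1.** An expansion of the loss with an additive $o_p(1)$ remainder does not by itself give exact zeros, because the penalty on a nonzero $\beta_B$ can be smaller than that remainder. One needs to bound the gain in loss by a multiple of $\sum_{j\in B}|\beta_j|$. Inequality (S.5) below supplies such a bound.

### 3.2 Adaptive-LASSO

**Theorem 3 (Oracle).** *Assume (i) and (ii), and let $\sqrt n\lambda_n\to0$ and $n^{(\gamma+1)/2}\lambda_n\to\infty$. Then $\hat\beta^{(AL)}$ has the oracle property.*

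### 3.3 Non *i.i.d.* random errors

Now let the errors be independent, with distribution functions $F_i$ satisfying $F_i(0)=\tau$. Following Knight (1999), set
$$
\varsigma_n(v)=\sum_{i=1}^n\int_0^{x_i^Tv/\sqrt n}\{F_i(t)-\tau\}\,dt.
$$

**Corollary 1.** *Assume (ii). In place of (i), suppose that $\varsigma_n(v)\to v^THv/2$ for every $v$, where $H$ is symmetric and positive definite. Then Theorems 1–3 hold, with limiting covariance $\tau(1-\tau)H_{AA}^{-1}\Sigma_{AA}H_{AA}^{-1}$.*

**Remark 2.** Wu and Liu (2009) state their corollary for any finite, strictly convex limit of $\varsigma_n$. Some further restriction is needed. Take $d=s=1$, $x_i=1$, $\beta_0=1$ and $\tau=1/2$. Let $\epsilon_i$ have density $1/2$ on $[-i^{-1/2},i^{-1/2}]$, with its remaining mass split equally between $\pm1$. Then $\varsigma_n$ has an even limit whose derivative at $v\ge0$ is $\frac12\int_0^1\min(v,r^{-1/2})\,dr$, so the limit is strictly convex.

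However, the number of errors equal to $1$ has mean $n/2-\sqrt n+O(1)$ and variance asymptotic to $n/4$. By the central limit theorem, it exceeds $n/2$ with a probability that has a positive limit. On that event $Q$ is strictly decreasing on $(a\lambda_n,2)$, so no consistent local minimizer exists.

## 4. Discussion

The usual proof establishes consistency first, then sparsity, and then normality on the selected model. Here normality comes first, because a cutting plane constrains the minimizer however far away it may be. Sparsity then needs only Markov's inequality. The convexity lemma, the argument on a large sphere, the argmin and epi-convergence theorems, and prior knowledge of the unpenalized estimator are all dispensed with. The one compactness step in the oracle proof is the choice of a finite set of test points.

That set grows exponentially with the dimension, so the proof is suited to fixed $d$. As in the original theorem, the SCAD result concerns root-$n$ consistent local minimizers and makes no claim about the global minimizer.

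## Supplement

Put $z_i=x_i/\sqrt n$ and $H=f(0)\Sigma$, and define
$$
L_n(u)=R(\beta_0+u/\sqrt n),\qquad
S_n(v)=\sum_{i=1}^n z_i\{I(\epsilon_i\le z_i^Tv)-\tau\},\qquad W_n=S_n(0).
$$
The convex function $t\mapsto\rho_\tau(\epsilon_i-t)$ has right derivative $I(\epsilon_i\le t)-\tau$. Hence
$$
S_n(v)^T(u-v)\le L_n(u)-L_n(v)\qquad\text{for all }u,v\in\mathbb R^d. \tag{S.1}
$$

**Lemma 1 (Score).** *Under (i) and (ii):*

1. *$W_n\xrightarrow{\mathcal L}N(0,\tau(1-\tau)\Sigma)$.*
2. *$S_n(v_n)=O_p(1)$ for any random vectors $v_n=O_p(1)$.*
3. *$S_n(v)=W_n+Hv+o_p(1)$ for each fixed $v$.*

*Proof of Lemma 1.* By (ii), $\sum_i\|z_i\|^2$ converges. It follows that $\|x_n\|^2/n\to0$, and so $\max_{i\le n}\|z_i\|\to0$. The summands of $W_n$ are independent, centered and bounded by $\|z_i\|$, and their covariances add to $\tau(1-\tau)\sum_iz_iz_i^T$. Lindeberg's theorem gives part 1.

For all $\|v\|\le M$, the $i$th summand of $S_n(v)-W_n$ has norm at most $\xi_i=\|z_i\|\,I(|\epsilon_i|\le M\|z_i\|)$. Since $P(|\epsilon_i|\le t)=O(t)$ as $t\downarrow0$,
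$$
\sum_iE\xi_i=O(1)\qquad\text{for each fixed }M. \tag{S.2}
$$
Markov's inequality gives $\sum_i\xi_i=O_p(1)$, and part 2 follows.

For fixed $v$, take $M\ge\|v\|$. The variances of the components of $S_n(v)-W_n$ add to at most $\sum_iE\xi_i^2\le\max_i\|z_i\|\sum_iE\xi_i\to0$. Its mean is
$$
\mu_n(v)=\sum_iz_i\{F(z_i^Tv)-\tau\}\longrightarrow Hv, \tag{S.3}
$$
because $F(t)-\tau=f(0)t+o(t)$. Chebyshev's inequality gives part 3. □

**Lemma 2 (Cutting planes).** *Let $J$ be a nonsingular $k\times k$ matrix, and let $u_n$ and $Z_n$ be random vectors in $\mathbb R^k$ with $Z_n=O_p(1)$. Suppose that for each fixed $v\in\mathbb R^k$ there are a random vector $g_n(v)=Z_n+Jv+o_p(1)$ and a random variable $c_n(v)$ such that*
$$
g_n(v)^T(u_n-v)\le c_n(v)\qquad\text{w.p.a.1}. \tag{S.4}
$$

1. *If $c_n(v)=0$ for each $v$, then $u_n=-J^{-1}Z_n+o_p(1)$.*
2. *If $c_n(v)=O_p(1)$ for each $v$, then $u_n=O_p(1)$.*

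*Proof of Lemma 2.* Write $u_n+J^{-1}Z_n=\ell\theta$ with $\ell\ge0$ and $\|\theta\|=1$. Fix $\delta,M>0$. Choose a finite nonrandom set $V$ such that every vector of norm at most $M+3\delta$ is within $\delta$ of $Jv$ for some $v\in V$. Outside an event of probability $P(\|Z_n\|>M)+o(1)$, we have $\|Z_n\|\le M$, and every $v\in V$ satisfies both (S.4) and $\|g_n(v)-Z_n-Jv\|\le\delta$.

For such an outcome, pick $v\in V$ with $\|Z_n+Jv-3\delta\theta\|\le\delta$. Then $g=g_n(v)$ is within $2\delta$ of $3\delta\theta$. Thus $g^T\theta\ge\delta$, $\|g\|\le5\delta$ and $\|Z_n+Jv\|\le4\delta$, so that
$$
\delta\ell\le g^T(u_n+J^{-1}Z_n)=g^T(u_n-v)+g^TJ^{-1}(Z_n+Jv)\le\max_{v'\in V}c_n(v')+20\delta^2\|J^{-1}\|.
$$
In part 1 this says $\ell\le20\delta\|J^{-1}\|$, where $\delta$ is arbitrary. In part 2 it bounds $\ell$ by a variable that is $O_p(1)$. Both claims follow, since $\limsup_nP(\|Z_n\|>M)\to0$ as $M\to\infty$. □

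*Proof of Proposition 1.* Work on the event, which holds w.p.a.1, that $\hat\beta$ minimizes $Q_w$ and the weights on $A$ are finite. Let $\hat u=\sqrt n(\hat\beta-\beta_0)$. For $v\in\mathbb R^s$, let $\bar v\in\mathbb R^d$ equal $v$ on $A$ and zero on $B$. By (S.1), the minimality of $\hat\beta$ and the triangle inequality,
$$
S_n(\bar v)^T(\hat u-\bar v)\le L_n(\hat u)-L_n(\bar v)\le\sum_{j\in A}w_j|\hat u_j-v_j|-\sum_{j\in B}w_j|\hat u_j|.
$$
Let $g_n(v)\in\mathbb R^s$ have components $S_{n,j}(\bar v)-w_j\operatorname{sign}(\hat u_j-v_j)$. Then, for all $v$ simultaneously,
$$
g_n(v)^T(\hat u_A-v)+\sum_{j\in B}\big\{w_j-|S_{n,j}(\bar v)|\big\}\,|\hat u_j|\le0. \tag{S.5}
$$
By part 2 of Lemma 1, the terms in braces are all positive w.p.a.1 whenever $v=O_p(1)$. We make two choices of $v$.

*Normality: take $v$ fixed.* Then (S.5) gives $g_n(v)^T(\hat u_A-v)\le0$ w.p.a.1. Since the weights on $A$ are $o_p(1)$, part 3 of Lemma 1 gives $g_n(v)=W_{n,A}+H_{AA}v+o_p(1)$. By part 1 of Lemma 2,
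$$
\hat u_A=-H_{AA}^{-1}W_{n,A}+o_p(1)\xrightarrow{\mathcal L}N\big(0,\ \tau(1-\tau)H_{AA}^{-1}\Sigma_{AA}H_{AA}^{-1}\big).
$$
As $H=f(0)\Sigma$, this is (b).

*Sparsity: take $v=\hat u_A$,* which we now know to be $O_p(1)$. The first term of (S.5) vanishes, and the terms in braces are positive w.p.a.1. This forces $\hat u_B=0$, which is (a). □

*Proof of Theorem 1.* Choose $r>0$ with $2r\le|\beta_{0,j}|$ for all $j\in A$, and let $\hat\beta$ minimize $Q$ on the ball $\|\beta-\beta_0\|\le r$. Once $a\lambda_n\le r$, the penalty is minimized over this ball at $\beta_0$. Hence $\hat u=\sqrt n(\hat\beta-\beta_0)$ satisfies $L_n(\hat u)\le L_n(0)$. Using (S.1) twice, we get for each fixed $v$
$$
S_n(v)^T(\hat u-v)\le L_n(0)-L_n(v)\le-W_n^Tv=O_p(1).
$$
By Lemma 1 and part 2 of Lemma 2, $\hat u=O_p(1)$. So w.p.a.1 $\hat\beta$ is interior to the ball, and is therefore a local minimizer of $Q$. □

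*Proof of Theorem 2.* Take $w_j=0$ on $A$ and $w_j=\sqrt n\lambda_n$ on $B$. Then $Q-Q_w$ is constant on the open set
$$
\{\beta:\ |\beta_j|>a\lambda_n\text{ for }j\in A,\quad|\beta_j|<\lambda_n\text{ for }j\in B\}.
$$
Since $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, this set contains $\hat\beta$ w.p.a.1. Thus w.p.a.1 $\hat\beta$ is a local minimizer of the convex function $Q_w$, and hence a global one. Proposition 1 applies. □

*Proof of Theorem 3.* By (S.1), $\tilde u=\sqrt n(\tilde\beta-\beta_0)$ satisfies $S_n(v)^T(\tilde u-v)\le0$ for every $v$. Lemmas 1 and 2 give $\tilde u=O_p(1)$. Therefore, in probability,
$$
w_j=\sqrt n\lambda_n|\tilde\beta_j|^{-\gamma}\to0\quad(j\in A),\qquad
w_j=n^{(\gamma+1)/2}\lambda_n|\tilde u_j|^{-\gamma}\to\infty\quad(j\in B).
$$
Proposition 1 applies. □

*Proof of Corollary 1.* Apart from independence and $F(0)=\tau$, Condition (i) was used only in (S.2) and (S.3). It suffices to verify these with $\mu_n(v)=\sum_iz_i\{F_i(z_i^Tv)-\tau\}$ and the new $H$.

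The vector $\mu_n(v)$ is a subgradient of $\varsigma_n$ at $v$, so $h^T\mu_n(v)\le\{\varsigma_n(v+th)-\varsigma_n(v)\}/t$ for every $h$ and every $t>0$. Letting $n\to\infty$ and then $t\downarrow0$ gives $\limsup_n h^T\mu_n(v)\le h^THv$. Applying this to $\pm h$ proves (S.3).

Next fix $K>M\sqrt d$, and let $e_1,\dots,e_d$ be the coordinate vectors. Each $z_i$ has a component with $\|z_i\|\le\sqrt d\,|z_{ij}|$. Hence
$$
\sum_iE\xi_i\le\sqrt d\sum_{j}\sum_i|z_{ij}|\{F_i(K|z_{ij}|)-F_i(-K|z_{ij}|)\}
=\sqrt d\sum_je_j^T\{\mu_n(Ke_j)-\mu_n(-Ke_j)\}.
$$
The right side is bounded by (S.3), which proves (S.2). □
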